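\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\par\noindent{\sf Proof.}\ }{\hfill$\Box$\par\medskip}

\newcommand{\ex}{\mathsf{E}}
\newcommand{\var}{\mathsf{Var}}
\newcommand{\cov}{\mathsf{Cov}}
\newcommand{\prob}{\mathrm{Prob}\,}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Binary Random Projections with Arbitrary Row and Column Sums:\\
A Dimension-Free Bernstein Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Random projections are usually analyzed through the independence of their entries, rows or columns. None of this independence is left when the number of ones in every row and every column of a binary matrix is prescribed. We prove that a uniformly random binary matrix with any feasible row and column sums still satisfies the inequalities of Bernstein and Hoeffding, with absolute constants and with the true variances of its entries. Its covariance matrix is at most four times its diagonal, and the factor four is optimal. No regularity, density or size assumption is made. As a consequence, for reasonably balanced sums such a matrix, rescaled and corrected by a low-rank term, preserves the distances between $n$ points with $O(\epsilon^{-2}\log n)$ rows and only $O(\epsilon^{-1}\log n)$ ones per column.
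\end{abstract}

\section{Introduction}
\label{sec:intro}

A random linear map into $O(\epsilon^{-2}\log n)$ dimensions keeps the squared distances between $n$ points within a factor $1\pm\epsilon$ \cite{jl}. Maps given by sparse $0$-$1$ matrices are cheap to apply, and they also serve as models of neural wiring \cite{fly}. Li and Zhang \cite{lz} showed that a rank-one correction makes such a map unbiased, both for independent entries and for independent rows with a fixed number of ones.

In this paper we control the sparsity completely: each row and each column has its own prescribed number of ones, and $W$ is uniform among the binary matrices with these {\it margins}. This is also the uniform random bipartite graph with given degrees, and the standard null model for binary tables in statistics. The analysis in \cite{lz} applies Bennett's inequality to independent rows. To our knowledge, no substitute for that step was available for general margins, even for the number of ones in a fixed set of cells.

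Our main result, Theorem~\ref{thm:main}, supplies one. For all feasible margins, all real coefficients $a_{ij}$ and all $t>0$,
\begin{equation}
\prob\Big\{\Big|\sum_{i,j}a_{ij}(W_{ij}-\ex W_{ij})\Big|\ge t\Big\}
\le 2\exp\Big(-\frac{t^2}{C\big(\sum_{i,j}a_{ij}^2\var(W_{ij})+t\max_{i,j}|a_{ij}|\big)}\Big),
\label{equ:bernstein}
\end{equation}
where $C$ is an absolute constant. Apart from the value of $C$, this is Bernstein's inequality for independent entries. From it we derive a concentration bound for squared norms, again for all margins, and a Johnson--Lindenstrauss theorem. Controlling the columns turns out to improve the projection. The fixed-sparsity model of \cite{lz}, once conditioned on equal column sums, needs only $O(\epsilon^{-1}\log n)$ ones per column, in place of $O(\epsilon^{-2}\log n)$.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:model} defines the model and proves the main theorems from several lemmas. Section~\ref{sec:eval} tests the bounds on exactly computable examples, and Section~\ref{sec:conc} concludes. The lemmas are proved in the appendix.

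\section{Related Work}
\label{sec:related}

\subsection{Sparse random projection}

Kane and Nelson \cite{kn} obtain $m=O(\epsilon^{-2}\log n)$ rows with $O(\epsilon^{-1}\log n)$ non-zeros per column, using independent columns and random signs. In the usual range of parameters the dimension is optimal \cite{ln}, and the sparsity is optimal up to a factor $O(\log(1/\epsilon))$ \cite{nn}. Matrices with a single sign in each column need more rows \cite{agms}, but that lower bound does not allow a low-rank correction. Biregular matrices with random signs are studied in \cite{gmm} as restricted isometries in $\ell_p$.

For binary matrices of density $p$, the theorems of Li and Zhang \cite{lz} require $m$ of order $\epsilon^{-2}p^{-2}\log n$ for independent entries and $\epsilon^{-2}p^{-1}\log n$ for fixed row sums. Both assume $\epsilon=O(1/(dp))$, where $d$ is the input dimension.

\subsection{Binary matrices with fixed margins}

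For permutation matrices, Bernstein's inequality is known; see \cite{bdr}. Cook, Goldstein and Johnson \cite{cgj} prove a Bennett-type bound for random regular graphs, in a restricted range of deviations. Tikhomirov and Youssef \cite[Theorem D]{ty} treat $d\times d$ matrices whose margins are all close to one value $k\ge d^{\alpha}$. Their bound is conditional on a good event, and it starts at deviations of order $\sqrt{k}\,\|a\|$, which is $\sqrt d$ times the natural scale. For general margins, Barvinok \cite{barvinok} proves a law of large numbers around the maximum entropy matrix. It covers sets of cells carrying a mass of order $md$, with relative error of order $(\log d)/\sqrt m$ when $d\ge m$. For the same sets, \eqref{equ:bernstein} gives relative fluctuations of order $1/\sqrt{md}$ around the mean.

Fu, Qin and Wang \cite{fqw} recently proved that the swap chain mixes rapidly for all margins. They combine an inequality for three rows with a reduction of Caputo \cite{caputo}, and both are essential to us. Their spectral gap bound, applied directly to a linear statistic, counts each row $m-1$ times. Lemma~\ref{lem:rows} removes this loss. It is a statement of spectral independence; an analogous implication for Glauber dynamics is in \cite{ajkpv}.

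We borrow three other methods. Lemma~\ref{lem:bounded} is a trickle-down argument in the manner of \cite{opp,akv,cccyz}, and spectral independence under small external fields is also used in \cite{multispin}. The pairings in Lemma~\ref{lem:pair} are a classical tool for Eulerian orientations \cite{schrijver}. Lemma~\ref{lem:switch} is a standard switching estimate \cite{mckay}. The main new steps are Lemma~\ref{lem:sign} and the decomposition that joins it to Lemma~\ref{lem:bounded}.

\section{Distance-Preserving Projections with Fixed Margins}
\label{sec:model}

\subsection{Fixed-margin projection matrix}
\label{sec:model:matrix}

Let $W$ be uniform on the $m\times d$ binary matrices with row sums $r_1,\dots,r_m$ and column sums $s_1,\dots,s_d$. We assume only that such matrices exist and that $N=\sum_i r_i>0$. Write $W_i$ for the $i$-th row, and put
\[
P=(p_{ij})=\ex W,\qquad
\Sigma=\ex\,(W-P)^{\top}(W-P),\qquad
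p=\min\Big\{1,\frac{r_{\max}s_{\max}}{N}\Big\}.
\]
When the row sums are equal and the column sums are equal, $p$ is the density. Cells are denoted by $e=(i,j)$. For a real matrix $a$, let $\|a\|^2=\sum_e a_e^2$, $\|a\|_\infty=\max_e|a_e|$, and
\[
v(a)=\sum_e p_e(1-p_e)a_e^2,\qquad \Lambda(a)=\log\ex\exp\ip{a}{W-P}.
\]
The letter $C$ denotes absolute constants that may change from line to line.

Let $\one$ and $E$ be the all-ones vector and matrix. Since the margins are fixed, $(W-P)\one=0$ and $\one^{\top}(W-P)=0$. Let $\lambda$ be the least eigenvalue of $\Sigma$ on $\one^{\perp}$. If $\lambda>0$, we define the projection
\begin{equation}
\Phi=(W-P)\Sigma^{-1/2}-\frac{E}{\sqrt{md}},
\label{equ:phi}
\end{equation}
with the convention $\Sigma^{-1/2}\one=0$. The two terms have orthogonal ranges. So for $x\in\RR^d$ and $y=\Sigma^{-1/2}x$,
\begin{equation}
\|\Phi x\|^2-\|x\|^2=\|(W-P)y\|^2-y^{\top}\Sigma y,
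\qquad \|y\|^2\le\|x\|^2/\lambda.
\label{equ:error}
\end{equation}
In particular $\ex\|\Phi x\|^2=\|x\|^2$.

Columns with equal sums are exchangeable. If all column sums are equal, it follows that
\begin{equation}
\lambda=\sum_{i=1}^m\frac{r_i(d-r_i)}{d(d-1)},\qquad
\Phi=\frac{1}{\sqrt\lambda}\Big(W-\frac{r\one^{\top}}{d}\Big)-\frac{E}{\sqrt{md}},
\label{equ:explicit}
\end{equation}
which is a multiple of $W$ plus a matrix of rank one. If moreover $r_i=c$ for all $i$, then $\Phi=\lambda^{-1/2}(W-cqE)$ with $q=\frac1d\big(1+\sqrt{(d-c)/(c(d-1))}\big)$, exactly the formula of \cite{lz}.

In general, suppose that the column sums take $k$ distinct values. On the vectors that are supported on one class of columns and sum to zero, $P$ and $E$ vanish and $\Sigma$ is a scalar. Hence $\Phi$ is $W$ with rescaled columns, plus a matrix of rank at most $k$.

\subsection{Concentration bounds}
\label{sec:model:bounds}

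Let $W'$ be an independent copy of $W$. We need two kinds of estimates. The first kind concerns sums of functions of single rows.

\begin{lemma}\label{lem:rows}
For all real functions $f_1,\dots,f_m$, we have $\var\big(\sum_i f_i(W_i)\big)\le 2\sum_i\var(f_i(W_i))$.
\end{lemma}

\begin{lemma}\label{lem:bounded}
Let $f_i$ be a function of $(W_i,W_i')$ with values in an interval of length $L$. Put $F=\sum_i f_i$ and $V=\sum_i\var(f_i)$. Then
\[
\log\ex\,\ee^{\theta(F-\ex F)}\le\frac{\theta^2V}{1-2L|\theta|}\qquad\mbox{for } |\theta|<\frac1{2L}.
\]
Consequently $\prob\{|F-\ex F|>2\sqrt{Vt}+2Lt\}\le2\ee^{-t}$ for all $t>0$.
\end{lemma}

For a linear statistic, Lemma~\ref{lem:bounded} is effective only when the rows of $a$ have small $\ell_1$ norm. The second kind of estimate covers the opposite case, in which the rows of $a$ are spread out.

Call a set $H$ of cells {\it even} if it meets every row and every column in an even number of cells. A {\it signing} of $H$ is a matrix with entries $\pm1$ on $H$ and $0$ elsewhere. A set of cells is {\it balanced} if its signs sum to zero. Let $\cB(H)$ be the set of signings in which all rows and columns are balanced. It is non-empty, because $H$, viewed as a bipartite graph, decomposes into even cycles. For $X$ uniform on $\cB(H)$, put
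\[
\phi_H(a)=\log\ex\,\ee^{\ip{a}{X}}.
\]
We write $H_i$ for the cells of $H$ in row $i$.

\begin{lemma}\label{lem:pair}
For each $i$, one can couple $X$ with a random partition of $H_i$ into pairs so that, given the partition, the cells of a pair have opposite signs and different pairs have independent fair signs. In particular,
$\ex\big(\sum_{e\in H_i}a_eX_e\big)^2\le2\sum_{e\in H_i}a_e^2$.
\end{lemma}

\begin{lemma}\label{lem:sign}
There is an absolute constant $C_1$ such that, for every even $H$ and every $a$,
\[
\phi_H(a)\le C_1\Big(\sum_{e\in H}a_e^2+\sum_i\max_{e\in H_i}|a_e|\Big),
\]
where an empty maximum is zero.
\end{lemma}

The two estimates complement each other. We cut a fixed amount of $\ell_1$ mass off the top of each row and treat it by Lemma~\ref{lem:bounded}. For what remains, the last term in Lemma~\ref{lem:sign} is harmless.

\begin{theorem}\label{thm:main}
There are absolute constants $c_0,C>0$ such that, for all feasible margins and all $a\in\RR^{m\times d}$:
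\begin{enumerate}
\item[(i)] $\var\ip{a}{W}\le 4\,v(a)$;
\item[(ii)] $\Lambda(a)\le C\,v(a)$ if $\|a\|_\infty\le c_0$;
\item[(iii)] $\Lambda(a)\le C\|a\|^2$.
\end{enumerate}
Hence \eqref{equ:bernstein} holds, and $\prob\{|\ip{a}{W-P}|\ge t\}\le2\exp(-t^2/(4C\|a\|^2))$.
\end{theorem}

\begin{proof}
Let $X=W-W'$, and let $H$ be its support. The pairs $(W,W')$ with a given sum $W+W'$ correspond bijectively to the elements of $\cB(H)$. So, given $H$, the matrix $X$ is uniform on $\cB(H)$. Also $\ex|X_e|=2p_e(1-p_e)$. By Lemmas~\ref{lem:rows} and~\ref{lem:pair},
\[
\var\ip{a}{W}\le\sum_i\ex\Big(\sum_ja_{ij}X_{ij}\Big)^2\le2\sum_ea_e^2\,\ex|X_e|=4v(a),
\]
which is (i).

For (ii), let $\rho_i$ be the least non-negative number with $\sum_{e\in H_i}(|a_e|-\rho_i)_+\le\frac1{16}$. For $e\in H_i$ put
\[
u_e=\mathrm{sign}(a_e)\,(|a_e|-\rho_i)_+,\qquad b_e=a_e-u_e,
\]
and put $u=b=0$ outside $H$. By the inequalities of Jensen and Cauchy--Schwarz,
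\begin{equation}
\Lambda(a)\le\log\ex\,\ee^{\ip{a}{X}}\le\tfrac12\log\ex\,\ee^{2\ip{u}{X}}+\tfrac12\log\ex\,\ee^{2\ip{b}{X}}.
\label{equ:split}
\end{equation}

The variable $f_i=\sum_{e\in H_i}u_eX_e$ depends only on $(W_i,W_i')$, and $|f_i|\le\frac1{16}$. Since $u$ is determined by $H$, Lemma~\ref{lem:pair} gives $\ex f_i=0$ and $\sum_i\ex f_i^2\le4v(a)$. By Lemma~\ref{lem:bounded} with $L=\frac18$ and $\theta=2$, the first term on the right of \eqref{equ:split} is at most $16v(a)$.

On $H_i$ we have $|b_e|\le\min\{|a_e|,\rho_i\}$. If $\rho_i>0$, its defining inequality is an equality, and so
\[
\frac{\rho_i}{16}=\sum_{e\in H_i}\rho_i(|a_e|-\rho_i)_+\le\sum_{e\in H_i}a_e^2.
\]
Lemma~\ref{lem:sign} therefore gives $\phi_H(2b)\le C_2\sum_ea_e^2|X_e|$ with $C_2=36C_1$.

Let $Z_e=W_e$ if $p_e\le\frac12$, and $Z_e=1-W_e$ otherwise. Define $Z'_e$ from $W'$ in the same way. Then $|X_e|\le Z_e+Z_e'$ and $\ex Z_e\le2p_e(1-p_e)$. So the second term on the right of \eqref{equ:split} is at most
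\[
\log\ex\exp\Big(C_2\sum_ea_e^2Z_e\Big)\le2C_2v(a)+\Lambda(a^*),
\]
where $a^*_e=\pm C_2a_e^2$ with deterministic signs. We have shown that
\[
\Lambda(a)\le(16+2C_2)\,v(a)+\Lambda(a^*).
\]
If $\|a\|_\infty\le c_0:=1/(2C_2)$, then $|a_e^*|\le|a_e|/2$ for all $e$. Iterating the inequality, and using the continuity of $\Lambda$ at $0$, we get $\Lambda(a)\le\frac43(16+2C_2)v(a)$.

For (iii), deleting an entry with $|a_e|>c_0$ changes $\Lambda$ by at most $|a_e|\le a_e^2/c_0$, and (ii) applies to the remaining entries. The tail bounds follow from Markov's inequality for $\exp\ip{\pm\theta a}{W-P}$. For \eqref{equ:bernstein}, take $\theta=\min\{t/(2Cv(a)),\,c_0/\|a\|_\infty\}$.
\end{proof}

For example, let $S$ be any set of cells, and let $\mu$ be the expected number of ones in $S$. For $0<\epsilon\le1$, the actual number is $(1\pm\epsilon)\mu$, except with probability at most $2\exp(-\epsilon^2\mu/C)$.

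Sparse matrices have still lighter tails. Put $\ell=\log(\ee/p)$, so that $1\le\ell\le1/p$.

\begin{lemma}\label{lem:switch}
For every set $S$ of cells, $\prob\{W_e=1\mbox{ for all }e\in S\}\le(22p)^{|S|}$. If $p\le\frac18$, then also $\ex(W_eW_{e'})\le p_e/5$ for $e\ne e'$.
\end{lemma}

\begin{corollary}\label{cor:bennett}
For all feasible margins and all $a$,
\[
\Lambda(a)\le Cp\sum_e\big(\ee^{2|a_e|}-1-2|a_e|\big)
\qquad\mbox{and}\qquad
\Lambda(a)\le C_3\|a\|^2/\ell,
\]
where $C$ and $C_3$ are absolute constants.
\end{corollary}

\begin{proof}
Write $a=a'+a''$, where $a''$ keeps the entries with $|a_e|>c_0/2$. By convexity, $2\Lambda(a)\le\Lambda(2a')+\Lambda(2a'')$. Theorem~\ref{thm:main} and Lemma~\ref{lem:switch} give $\Lambda(2a')\le Cp\|a'\|^2$, which is enough for both bounds. Expanding $\prod_e\big(1+(\ee^{2|a''_e|}-1)W_e\big)$ and applying Lemma~\ref{lem:switch},
\[
\Lambda(2a'')\le\sum_{e:\,|a_e|>c_0/2}\Big(44p|a_e|+\log\big(1+22p\,\ee^{2|a_e|}\big)\Big).
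\]
The first bound follows. For the second, note that $p|a_e|\le Ca_e^2/\ell$ in this sum. If $|a_e|\le\ell/4$, the logarithm is at most $22\sqrt{\ee p}\le Ca_e^2/\ell$. Otherwise it is at most $\log23+2|a_e|\le C|a_e|\le4Ca_e^2/\ell$.
\end{proof}

The first bound is Bennett's inequality with variance parameter $Cp\|a\|^2$. It gives a tail bound of the form in \cite[Theorem D]{ty}, around the mean, with no conditioning and no restriction on the deviation.

\subsection{Preservation of distances}
\label{sec:model:jl}

Fix a unit vector $x\in\RR^d$, and put
\[
\eta=(W-P)x,\qquad \zeta_i=\eta_i^2-\sum_jx_j^2W_{ij}.
\]
Because the column sums are fixed, $\sum_i\zeta_i$ differs from $\|\eta\|^2$ by a constant. This is where the gain over independent rows comes from: $\eta_i^2$ can have variance of order $p$, while $\zeta_i$ has a much smaller variance.

\begin{lemma}\label{lem:fourth}
For every $i$, $\var(\zeta_i)\le Cp^2$.
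\end{lemma}

\begin{theorem}\label{thm:norm}
For all feasible margins, every unit vector $x$ and every $t>0$,
\[
\prob\Big\{\big|\,\|(W-P)x\|^2-x^{\top}\Sigma x\,\big|>C\big(p\sqrt{mt}+t\big)\Big\}\le3\ee^{-t}.
\]
\end{theorem}

\begin{proof}
We must bound the deviation of $\sum_i\zeta_i$ from its mean. Put $\theta=\ell/(8C_3)$ and $L=\theta^{-1}\log\max\{1,m/t\}$. Write $\sum_i\zeta_i=F+R$, where
\[
F=\sum_i\min\{\zeta_i,L\},\qquad R=\sum_i(\zeta_i-L)_+.
\]
The summands of $F$ lie in $[-1,L]$, and truncation does not increase variance. By Lemmas~\ref{lem:bounded} and~\ref{lem:fourth},
$|F-\ex F|\le Cp\sqrt{mt}+2(L+1)t$ with probability at least $1-2\ee^{-t}$. Moreover,
\[
\log\frac mt=2\log\frac1p+2\log\big(p\sqrt{m/t}\big)\le2\ell+2p\sqrt{m/t},
\]
so $Lt\le C(t+p\sqrt{mt})$.

Corollary~\ref{cor:bennett} with $a=zx^{\top}$ gives $\ex\,\ee^{\ip{z}{\eta}}\le\ee^{\|z\|^2/(8\theta)}$ for $z\in\RR^m$. Let $I$ be a set of rows, and let $g$ be an independent standard Gaussian vector supported on $I$. Then
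\[
\ex\exp\Big(\theta\sum_{i\in I}\eta_i^2\Big)=\ex\,\ee^{\sqrt{2\theta}\ip{g}{\eta}}\le\ex\,\ee^{\|g\|^2/4}=2^{|I|/2}.
\]
Since $\zeta_i\le\eta_i^2$ and $m\ee^{-\theta L}\le t$, we obtain
\[
\ex\,\ee^{\theta R}\le\ex\prod_i\big(1+\ee^{\theta(\eta_i^2-L)}\big)\le\big(1+\sqrt2\,\ee^{-\theta L}\big)^m\le\ee^{2t}.
\]
Thus $0\le\ex R\le2t/\theta$, and $0\le R\le3t/\theta$ with probability at least $1-\ee^{-t}$. As $1/\theta\le8C_3$, the theorem follows.
\end{proof}

By \eqref{equ:error}, the relative error of $\Phi$ on a fixed vector is at most $C(p\sqrt{mt}+t)/\lambda$ with probability at least $1-3\ee^{-t}$. Some margins determine $W$ completely, so a lower bound on $\lambda$ needs a hypothesis. Formula \eqref{equ:explicit} covers equal column sums, and the next lemma covers sparse matrices.

\begin{lemma}\label{lem:lambda}
If $p\le\frac18$, then $\lambda\ge Ns_{\min}/(4mr_{\max})$.
\end{lemma}

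\begin{theorem}\label{thm:jl}
Let $K\ge1$, $r_{\max}\le KN/m$ and $s_{\max}\le Ks_{\min}$. Assume either that $p\le\frac18$, or that the column sums are equal and $r_{\max}\le d/2$. Let $n\ge2$, $0<\epsilon,\delta<1$, and
\[
m\ge\frac{CK^6\log(n/\delta)}{\epsilon^2},\qquad s_{\min}\ge\frac{CK\log(n/\delta)}{\epsilon}.
\]
Then, for any $x_1,\dots,x_n\in\RR^d$, with probability at least $1-\delta$,
\[
(1-\epsilon)\|x_k-x_l\|^2\le\|\Phi x_k-\Phi x_l\|^2\le(1+\epsilon)\|x_k-x_l\|^2\qquad\mbox{for all }k<l.
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:lambda} or \eqref{equ:explicit} gives $\lambda\ge s_{\min}/(4K)$. Also $p\le K^2s_{\min}/m$. So the relative error on one difference is at most $C(K^3\sqrt{t/m}+Kt/s_{\min})$, except with probability $3\ee^{-t}$. Take $t=4\log(n/\delta)$ and a union bound over the pairs.
\end{proof}

\section{Evaluation}
\label{sec:eval}

The comparisons in this section are calculations; no experiments were run.

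\subsection{Comparison of variances}

Suppose that every row has $pd$ ones and every column has $pm$ ones, with $p\le\frac12$. Then $\lambda\ge pm/2$. By \eqref{equ:error} and Lemmas~\ref{lem:rows} and~\ref{lem:fourth},
\[
\var(\|\Phi x\|^2)\le C/m\qquad\mbox{for every unit vector $x$ and every density $p$.}
\]
This is the order of the Gaussian value $2/m$. Now take $x=(1,-1,0,\dots,0)^{\top}/\sqrt2$ in either model of \cite{lz}. The squared norm of the output is a binomial variable with parameters $m$ and $\pi\le2p$, divided by its mean. Its variance is
\[
\frac{1-\pi}{m\pi}\ge\frac{1-2p}{2pm}.
\]
For small $p$, fixing the column sums thus lowers the worst-case variance by a factor of order at least $1/p$.

\subsection{Sharpness of the bounds}

Take $m=d=2$, all margins equal to one, and $a_{ij}=(-1)^{i+j}$. Then $\ip{a}{W}=\pm2$ and $v(a)=1$. So the constants $4$ in Theorem~\ref{thm:main}(i) and $2$ in Lemma~\ref{lem:rows} are optimal.

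Theorem~\ref{thm:main} fails if some cells are forbidden. Take $m=d$ and all margins equal to one, and allow only the cells of a cycle $H$ of length $2m$. Two matrices remain. If $a$ alternates between $\theta$ and $-\theta$ along $H$, then $\var\ip{a}{W}=m^2\theta^2$, while $v(a)=m\theta^2/2$. Hence no method that applies equally to forbidden cells, such as that of \cite{barvinok}, can prove the theorem on its own. In the same example $\phi_H(a)=\log\cosh(2m\theta)$. Taking $1/m\ll\theta\ll1$ shows that the last term in Lemma~\ref{lem:sign} is necessary.

\section{Conclusion}
\label{sec:conc}

Prescribing all row and column sums of a random binary matrix costs only an absolute constant in the inequalities of Bernstein and Hoeffding, whatever the sums are. For random projection the extra control is an advantage: balanced margins attain the dimension and sparsity of \cite{kn} without random signs. We have not optimized the constants in the exponential bounds, and for unequal column sums the map \eqref{equ:phi} involves moments for which we have no general closed form. We do not know whether Lemma~\ref{lem:rows} has the multiplicative form $\ex\prod_if_i(W_i)\le\prod_i(\ex f_i(W_i)^2)^{1/2}$.

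\appendix

\section{Sums of Row Functions}

\subsection{Three Rows}
\label{app:three}

Let $m=3$, and let $\Pi_i$ be conditional expectation given row $i$. Theorem 5.1 of \cite{fqw} states that
\begin{equation}
\Pi_1+\Pi_2+\Pi_3\preceq2I\quad\mbox{on functions of mean zero.}
\label{equ:three}
\end{equation}
We include a short proof. Its second half follows \cite{fqw}, and its first half replaces their harmonic analysis by a maximum principle. Suppose that $\sum_i\Pi_if=\kappa f$ with $\kappa>2$. We show that $f$ is constant.

Let $\tau$ exchange two columns with equal sums. It preserves the measure and commutes with each $\Pi_i$. So $g=f-f\circ\tau$ satisfies $\kappa g=\sum_i\Pi_ig$, and $\Pi_ig=\Pi_if-(\Pi_if)\circ\tau$. In any matrix the two columns differ in an even number of rows, so they agree in some row $i$. At that matrix $\Pi_ig=0$. Hence $\kappa\|g\|_\infty\le2\|g\|_\infty$, and $g=0$.

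Let $b_i$ count the columns of sum two whose zero is in row $i$. The number of columns of sum one whose one is in row $i$ is $b_i+\delta_i$, where $\delta_i$ is fixed by the margins. By the previous paragraph, $f$ is a function of $b=(b_1,b_2,b_3)$, and $\Pi_if=\ex(f\mid b_i)$. The sum of the $b_i$ is fixed, and the law of $b$ is proportional to $\prod_iw_i(b_i)$, where
\[
w_i(k)=\frac1{k!\,(k+\delta_i)!},\qquad k\ge\max\{0,-\delta_i\}.
\]
Call two values of $b$ neighbors if they differ by moving one unit between two coordinates. These moves connect the range of $b$. Let $\Delta$ be the largest change of $f$ between neighbors.

Given $b_2+b_3=n$, the law of $b_2$ is proportional to $w_2(k)w_3(n-k)$. By log-concavity, $w_3(n+1-k)/w_3(n-k)$ increases in $k$. So $b_2$ increases stochastically when $n$ increases by one, and the same holds for $b_3$. The quantile coupling of the two laws of $b_2$ therefore raises exactly one of $b_2,b_3$ by one and leaves the other fixed. It follows that $\Pi_1f$, and likewise $\Pi_2f$ and $\Pi_3f$, change by at most $\Delta$ between neighbors. Neighbors share a coordinate, so one of these three functions does not change. Thus $\kappa\Delta\le2\Delta$, and $f$ is constant. This proves \eqref{equ:three}.

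\subsection{Proof of Lemma~\ref{lem:rows}}

We may assume $m\ge2$. Norms and inner products in this subsection are those of $L^2$. For a pair $\alpha$ of rows, let $R_\alpha g=g-\ex(g\mid\mbox{rows outside }\alpha)$. This is an orthogonal projection. Put
\[
Q=\sum_\alpha R_\alpha,\qquad Q_i=\sum_{\alpha\ni i}R_\alpha,\qquad
S_k=\sum_{(\alpha,\beta):\,|\alpha\cap\beta|=k}\ip{R_\alpha g}{R_\beta g}\quad(k=0,1,2).
\]

If $\alpha$ and $\beta$ are disjoint, then the two pairs of rows are independent given the other rows and the column sums within each pair. So $R_\alpha$ and $R_\beta$ commute, and $S_0\ge0$.

For a triple $T$ of rows, let $Q_T=\sum_{\alpha\subset T}R_\alpha$. Given the rows outside $T$, the rows in $T$ are uniform with fixed margins, and $Q_T=3I-\sum_{i\in T}\Pi_i$. By \eqref{equ:three}, its eigenvalues are zero or at least one. Hence $Q_T^2-Q_T\succeq0$. Summing over $T$ gives $S_1\ge0$.

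These two facts, which are also used in \cite{caputo,fqw}, imply
\[
\sum_i\|Q_ig\|^2=2S_2+S_1\le2(S_2+S_1+S_0)=2\|Qg\|^2.
\]
Swaps in $2\times2$ submatrices connect all binary matrices with given margins \cite{ryser}, so the kernel of $Q$ consists of the constants. Center each $f_i$, and solve $Qg=F:=\sum_if_i$. Since $R_\alpha f_i=0$ for $i\notin\alpha$,
\[
\|F\|^2=\sum_i\ip{f_i}{Qg}=\sum_i\ip{f_i}{Q_ig}\le\Big(\sum_i\|f_i\|^2\Big)^{1/2}\sqrt2\,\|F\|.
\]
This proves the lemma.

\subsection{Proof of Lemma~\ref{lem:bounded}}

Say that a random vector $Y=(Y_1,\dots,Y_m)$ with finite range has {\it property (V)} if the inequality of Lemma~\ref{lem:rows} holds for $Y$, and continues to hold after conditioning on the values of any set of coordinates. The rows of $W$ have property (V), because conditioning on rows only changes the margins. So do the pairs $Y_i=(W_i,W'_i)$: apply Lemma~\ref{lem:rows} to both terms of $\var(G)=\ex\var(G\mid W')+\var(\ex(G\mid W'))$.

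By translation, scaling and a change of sign, we may assume $0\le f_i\le1$, $L=1$ and $\theta\ge0$. A subscript $\theta$ refers to the law with density proportional to $\ee^{\theta F}$. We claim that property (V) implies
\begin{equation}
\var_\theta\Big(\sum_ig_i(Y_i)\Big)\le\frac2{1-2\theta}\sum_i\var_\theta(g_i(Y_i))
\label{equ:tilt}
\end{equation}
for all $g_1,\dots,g_m$ and $0\le\theta<\frac12$.

We use induction on $m$; the case $m=1$ is trivial. Fix $\kappa>1$, and let $\gamma(\theta)=2\kappa/(1-2\kappa^2\theta)$ for $0\le\theta<1/(2\kappa^2)$. Then $\gamma(\theta)>2/(1-2\theta)$ and $\gamma'>\gamma^2$. Write $G=\sum_ig_i$, and put
\[
D_\theta=\sum_i\var_\theta(g_i),\qquad J_\theta=\gamma(\theta)D_\theta-\var_\theta(G).
\]
These are quadratic forms in $(g_1,\dots,g_m)$, where $g_i$ is a function on the range of $Y_i$, taken modulo constants. The forms $D_\theta$ and $J_0$ are positive definite.

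Suppose that $J_\theta$ first fails to be positive definite at some $\theta>0$. At that point it is positive semidefinite, and some non-zero tuple satisfies $J_\theta=0$ and $\frac{d}{d\theta}J_\theta\le0$. Fix this tuple, and put $h_i=\ex_\theta(G\mid Y_i)-\ex_\theta G$. By semidefiniteness,
\[
\sum_i\ex_\theta h_i^2=\cov_\theta\Big(G,\sum_ih_i\Big)\le\Big(\var_\theta(G)\,\gamma\sum_i\ex_\theta h_i^2\Big)^{1/2},
\]
so $\sum_i\ex_\theta h_i^2\le\gamma\var_\theta(G)=\gamma^2D_\theta$. For any function $Z$ of $Y$,
\begin{align*}
\frac{d}{d\theta}\var_\theta(Z)&=\cov_\theta\big(F,(Z-\ex_\theta Z)^2\big)\\
&=\sum_i\ex_\theta\Big[f_i\Big(\var_\theta(Z\mid Y_i)-\var_\theta(Z)+\big(\ex_\theta(Z\mid Y_i)-\ex_\theta Z\big)^2\Big)\Big].
\end{align*}
Apply this to each $g_k$, discarding the squares, and to $G$. Let $J_\theta^{(i)}$ be the form $J_\theta$ computed conditionally on $Y_i$. It is non-negative by induction. Since $0\le f_i\le1$ and $J_\theta=0$,
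\[
\frac{d}{d\theta}J_\theta\ge\gamma'D_\theta+\sum_i\ex_\theta\big[f_i\,(J_\theta^{(i)}-J_\theta)\big]-\sum_i\ex_\theta h_i^2\ge(\gamma'-\gamma^2)D_\theta>0.
\]
This is a contradiction. Letting $\kappa\downarrow1$ proves \eqref{equ:tilt}.

Now let $\bar f_i=f_i-\ex f_i$ and $U(\theta)=\sum_i\ex_\theta\bar f_i^{\,2}$, so that $U(0)=V$. Since $|\bar f_i|\le1$, the Cauchy--Schwarz inequality and \eqref{equ:tilt} give
\[
U'(\theta)=\cov_\theta\Big(\sum_i\bar f_i^{\,2},F\Big)\le\frac{2U(\theta)}{1-2\theta}.
\]
Hence $U(\theta)\le V/(1-2\theta)$, and $\var_\theta(F)\le2V/(1-2\theta)^2$. This variance is the second derivative of $\log\ex\,\ee^{\theta(F-\ex F)}$. Integrating twice gives the first assertion of the lemma. The second is the usual tail bound for sub-gamma variables \cite[Section 2.4]{blm}.

\section{Balanced Signings}

Throughout this section, coefficient matrices are restricted to the even set under consideration.

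\subsection{Basic Relationships and Proof of Lemma~\ref{lem:pair}}

For a set $I$ of rows, let $\pi_I$ be uniform on the signings of $H$ that balance all columns and all rows outside $I$. Draw $X$ from $\pi_I$. In each of these columns and rows, match the positive cells to the negative cells uniformly at random. The number of choices does not depend on $X$. So, given the matchings as sets of unordered pairs, $X$ is uniform among the signings that give opposite signs to matched cells.

Every cell has a partner in its column. It also has a partner in its row, unless that row is in $I$. The matchings therefore split $H$ into cycles and paths, and the endpoints of the paths are exactly the cells in the rows of $I$. A path begins and ends with a column link, so its endpoints have opposite signs. Different components have independent fair signs. Thus the cells in the rows of $I$ are partitioned into pairs with the properties stated in Lemma~\ref{lem:pair}.

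If $I=\{i\}$, then row $i$ is balanced automatically, and $\pi_I$ is uniform on $\cB(H)$. Together with $(a_e-a_{e'})^2\le2a_e^2+2a_{e'}^2$, this proves Lemma~\ref{lem:pair}.

For general $I$ there are two consequences. First, if $b$ is supported on the rows of $I$, then
\[
\ex_{\pi_I}\ee^{\ip{b}{X}}=\ex\prod_{\mathrm{pairs}\ \{e,e'\}}\cosh(b_e-b_{e'})\le\ee^{\|b\|^2}.
\]
Second, given the pairs, the sum of a row $i\in I$ is a sum of an even number, at most $|H_i|$, of independent fair signs. It vanishes with probability at least $1/(1+|H_i|)$. Conditioning on this event turns $\pi_I$ into $\pi_{I\setminus\{i\}}$. Removing the rows of $I$ one at a time, we obtain
\begin{equation}
\ee^{\phi_H(b)}\le\ee^{\|b\|^2}\prod_{i\in I}(1+|H_i|).
\label{equ:crude}
\end{equation}

\subsection{A Bound in Terms of the Support}

We next show that, if $b$ has $n_i$ non-zero entries in $H_i$, then
\begin{equation}
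\phi_H(b)\le\|b\|^2+9\sum_i\log(1+n_i).
\label{equ:support}
\end{equation}
Let $I=\{i:n_i\ge1\}$. Independently for each $i\in I$, order the other cells of $H_i$ at random, and choose $k_i$ uniformly in $\{0,\dots,4n_i^2\}$. Let $G_i$ consist of the support of $b$ in $H_i$ and the first $k_i$ other cells, or all of them if there are fewer.

Fix $X\in\cB(H)$. Start with the sum of $X$ over the support of $b$ in $H_i$, and add the other cells in their random order. While the running sum is non-zero, the unused cells sum to its negative, so the next step is towards zero with probability at least $\frac12$. The time needed to reach zero is therefore stochastically at most that of a simple random walk started at $n_i$.

By the reflection principle, the latter time exceeds $T=4n_i^2$ with the probability that a sum of $T$ fair signs lies in $[-n_i,n_i)$. This is at most $n_i/\sqrt T=\frac12$. Hence $G_i$ is balanced with probability at least $1/(2(4n_i^2+1))$.

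Form $H^G$ by splitting each row $i\in I$ into two rows, $G_i$ and $H_i\setminus G_i$. Then $\cB(H^G)$ is the set of $X\in\cB(H)$ that balance every $G_i$; it is empty if $H^G$ is not even. Applying \eqref{equ:crude} to $H^G$ and the rows $G_i$,
\begin{align*}
\sum_{X\in\cB(H)}\ee^{\ip{b}{X}}
&\le\prod_{i\in I}2(4n_i^2+1)\cdot\ex_G\sum_{X\in\cB(H^G)}\ee^{\ip{b}{X}}\\
&\le|\cB(H)|\,\ee^{\|b\|^2}\prod_{i\in I}2(4n_i^2+1)(4n_i^2+n_i+1).
\end{align*}
Each factor in the product is at most $32(1+n_i)^4\le(1+n_i)^9$. This proves \eqref{equ:support}.

\subsection{Proof of Lemma~\ref{lem:sign}}

The error term in \eqref{equ:support} does not shrink with the coefficients. To correct this, we use an identity that doubles the coefficients while discarding about half of the cells. Let $X,X'$ be independent and uniform on $\cB(H)$, and let $D$ be the set where they differ. Given $X+X'$, the matrix $(X-X')/2$ is uniform on $\cB(D)$. Since $\phi_H(a)=\phi_H(-a)$,
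\begin{equation}
\ee^{2\phi_H(a)}=\ex\,\ee^{\ip{a}{X-X'}}=\ex\,\ee^{\phi_D(2a)}.
\label{equ:double}
\end{equation}

Put $\tau=\frac1{24}$. Deleting an entry with $|a_e|>\tau$ changes $\phi_H$ by at most $|a_e|\le24a_e^2$, so we may assume $\|a\|_\infty\le\tau$. For $k\ge0$ let
\[
L_k=\{e\in H:\ \tau2^{-k-1}<|a_e|\le\tau2^{-k}\},
\]
and let $\nu_k$ be the number of rows that meet $L_k$. Define
\[
A_k=2-(3/4)^k\le2,\qquad B_k=\sum_{l=1}^k9(l+11)(2/3)^l\le252.
\]
We prove, for all even $H$ and all such $a$, that
\begin{equation}
\phi_H(a)\le\sum_{k\ge0}\big(\tau A_k4^{-k}|L_k|+B_k2^{-k}\nu_k\big).
\label{equ:levels}
\end{equation}
The proof is by induction on the least $k_0$ such that $L_k$ is empty for all $k\ge k_0$. If $k_0=0$, both sides vanish.

Let $a'$ be $a$ with the entries in $L_0$ deleted. Then $\phi_H(a)\le\tau|L_0|+\phi_H(a')$, and $\tau|L_0|$ is the term $k=0$ of \eqref{equ:levels}. Level $k-1$ of $2a'$ on $D$ is $L_k\cap D$. It meets at most $\nu_k$ rows, and
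\[
|L_k\cap D|=\tfrac12|L_k|-\tfrac12\sum_{e\in L_k}X_eX'_e.
\]
Apply the induction hypothesis to $\phi_D(2a')$ in \eqref{equ:double}, and integrate over $X$ first. This gives
\begin{equation}
\phi_H(a')\le\sum_{k\ge1}\big(\tau A_{k-1}4^{-k}|L_k|+B_{k-1}2^{-k}\nu_k\big)+\frac12\max_{X'}\phi_H\Big(\sum_{k\ge1}b^{(k)}\Big),
\label{equ:step}
\end{equation}
where $b^{(k)}$ equals $-2\tau A_{k-1}4^{-k}X'$ on $L_k$ and zero elsewhere. Note that $\|b^{(k)}\|^2\le16\tau^216^{-k}|L_k|$.

The weights $\omega_k=2\cdot3^{-k}$, $k\ge1$, sum to one. By convexity and \eqref{equ:support}, the last term of \eqref{equ:step} is at most
\[
\max_{X'}\sum_{k\ge1}\frac{\omega_k}2\,\phi_H\Big(\frac{b^{(k)}}{\omega_k}\Big)
\le\sum_{k\ge1}\Big(4\tau^2\Big(\frac3{16}\Big)^k|L_k|+9\cdot3^{-k}\sum_i\log\big(1+|L_k\cap H_i|\big)\Big).
\]
For $0<z\le1$ we have $\log(1+n)\le zn+\log(1/z)$. Use this with $z=2^{-k-11}$ in the $\nu_k$ rows that meet $L_k$. Since $4\tau^2=\tau/6$, $9\cdot2^{-11}\le\tau/6$ and $\frac16\le\frac3{16}$, the $k$-th summand is at most
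\[
\frac\tau3\Big(\frac3{16}\Big)^k|L_k|+9(k+11)3^{-k}\nu_k
=\tau(A_k-A_{k-1})4^{-k}|L_k|+(B_k-B_{k-1})2^{-k}\nu_k.
\]
Substituting this in \eqref{equ:step} completes the induction.

Finally, $\tau^24^{-k}\le4a_e^2$ on $L_k$. Also, the sum of $2^{-k}$ over the levels that meet row $i$ is at most $(4/\tau)\max_{e\in H_i}|a_e|$. So \eqref{equ:levels} implies the lemma.

\section{Moments of the Projection}

\subsection{Proof of Lemma~\ref{lem:switch}}

We may assume $p\le\frac14$, since the claim is trivial otherwise. Put $M=N-2r_{\max}s_{\max}=(1-2p)N\ge N/2$. Let $|S|<M$ and $e=(i,j)\notin S$, and consider a matrix that equals one on $S\cup\{e\}$.

Choose a cell $(k,l)\notin S$ with $W_{kl}=1$ and $W_{il}=W_{kj}=0$. Each of the last two conditions excludes at most $r_{\max}s_{\max}$ of the ones, so there are at least $M-|S|$ choices. Move the ones at $(i,j)$ and $(k,l)$ to $(i,l)$ and $(k,j)$. The new matrix has the same margins and equals one on $S$. It arises in at most $r_is_j\le pN$ ways. Therefore, whenever the conditioning event is possible,
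\begin{equation}
\prob\{W_e=1\mid W=1\mbox{ on }S\}\le\frac{pN}{M-|S|}.
\label{equ:switch}
\end{equation}
For $p\le\frac18$ and $|S|=1$, this is at most $p/(1-3p)\le\frac15$, because $pN\ge1$. This proves the second assertion.

Now let $|S|=n$. If $n\le M$, then \eqref{equ:switch} and the bound $M(M-1)\cdots(M-n+1)\ge(M/\ee)^n$ show that $W=1$ on $S$ with probability at most $(2\ee p)^n$. If $M<n\le N$, then $n-M\le4pn$ and $p^{-4p}\le4$, so the probability is at most $(2\ee p)^M\le(8\ee p)^n\le(22p)^n$. If $n>N$, it is zero.

\subsection{The Fourth Moment: Proof of Lemma~\ref{lem:fourth}}

Let $X=W-W'$. With sums over ordered pairs, put
\begin{gather*}
O=\sum_{j\ne l}x_jx_l(W_{ij}-p_{ij})(W_{il}-p_{il}),\\
T=\sum_{j\ne l}x_jx_lX_{ij}X_{il},\qquad
\Gamma=\sum_{j\ne l}x_j^2x_l^2|X_{ij}X_{il}|.
\end{gather*}
By Lemma~\ref{lem:switch}, $\zeta_i-O=\sum_jx_j^2(p_{ij}^2-2p_{ij}W_{ij})$ has absolute value at most $44p$. Also $\ex(T\mid W)=O+\ex O$, so $\var(O)\le\ex T^2$.

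Condition on the support of $X$ and on the pairs given by Lemma~\ref{lem:pair}. Let the $k$-th pair occupy columns $j_k$ and $l_k$, and put $z_k=x_{j_k}-x_{l_k}$. With independent fair signs $\sigma_k$,
\[
T=-2\sum_kx_{j_k}x_{l_k}+\sum_{k\ne k'}z_kz_{k'}\sigma_k\sigma_{k'}.
\]
The square of the first term is at most $4\big(\sum_kx_{j_k}^2\big)\big(\sum_kx_{l_k}^2\big)\le2\Gamma$. The second term has mean zero and second moment $2\sum_{k\ne k'}z_k^2z_{k'}^2\le8\Gamma$. Since $|X_e|\le W_e+W_e'$, Lemma~\ref{lem:switch} gives
\[
\ex T^2\le10\,\ex\Gamma\le40(22p)^2.
\]
The lemma follows.

\subsection{Proof of Lemma~\ref{lem:lambda}}

Fix rows $i\ne k$, and condition on all other rows. The set $D$ of columns in which these two rows differ is then fixed, and $|D|\le2r_{\max}$. The ones of row $i$ in $D$ form a uniform subset $U$ of fixed size $u$. For $n=|D|\ge2$,
\[
\var\Big(\sum_{j\in U}x_j\Big)=\frac{u(n-u)}{2n^2(n-1)}\sum_{j,l\in D}(x_j-x_l)^2
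=\frac1{2n}\,\ex\sum_{j\in U,\ l\in D\setminus U}(x_j-x_l)^2.
\]
A variance is at least the expected conditional variance. So
\[
\var\ip{W_i}{x}\ge\frac1{4r_{\max}}\sum_{j\ne l}(x_j-x_l)^2\,\ex\big[W_{ij}(1-W_{il})W_{kl}(1-W_{kj})\big].
\]
Let $o_{jl}=\sum_iW_{ij}W_{il}$. Summing over $i\ne k$ gives
\[
m\,x^{\top}\Sigma x\ge\frac1{4r_{\max}}\sum_{j\ne l}(x_j-x_l)^2\,\ex\big[(s_j-o_{jl})(s_l-o_{jl})\big].
\]
By Lemma~\ref{lem:switch}, $\ex\,o_{jl}\le\min\{s_j,s_l\}/5$, so the last expectation is at least $s_js_l/2$. For $x\perp\one$,
\[
\sum_{j,l}s_js_l(x_j-x_l)^2=2N\min_{z\in\RR}\sum_js_j(x_j-z)^2\ge2Ns_{\min}\|x\|^2.
\]
Combining these estimates proves the lemma.

\end{document}
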